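# The energy cost of motion camouflage against an unpredictable target

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-energy paths for motion camouflage are calculated from the future trajectory of the target. Here we determine how closely they can be approached without that knowledge. A shadower, camouflaged against a static point, must intercept at a known place and time $t_f$. It foresees the target's motion for a time $h$, and the target's bearing from the static point turns at a rate of at most $\omega$. If the shadower starts at the static point, the best worst-case ratio of its integrated kinetic energy to the minimum is $\sqrt{2N/27}+O(\log N)$, where $N=t_f/(h+1/\omega)$ is large. We prove the lower bound for all guidance laws and construct a law that attains this value.

## 1 Introduction

An insect can conceal its approach by staying on the line that joins its target to a fixed point, so that its image moves like that of a stationary object. Srinivasan and Davey [1] proposed this 'motion camouflage' to account for the flight of hoverflies, and it was later observed in dragonflies [2]. Glendinning [3] described the family of camouflaged paths. Carey and Srinivasan [4] sought the member of this family with the least integrated kinetic energy, and showed that its acceleration is orthogonal to the line of sight.

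How much of this economy survives when the target cannot be predicted? For interception at a prescribed time, the optimal path depends on the whole future motion of the target. The need for prediction is noted in [4], but its cost is not estimated.

Several controllers maintain camouflage by feedback. Anderson and McOwan [5] trained neural networks, and Justh, Krishnaprasad and Reddy [6, 7] derived steering laws for a point at infinity. Rañó [8] included non-holonomic constraints in an optimal control formulation. Gaspard [9] computed when camouflage is worthwhile if the target follows a known route but may flee at a random time. To our knowledge, none of this work bounds the energy of a causal law relative to the minimum for the trajectory actually flown.

Such 'competitive ratios' are standard in the study of online algorithms. When the cost is distance travelled, an unknown sequence of lines can be followed with a constant ratio [10], and indeed with ratio 3 [11]. For squared movement costs, Goel, Lin, Sun and Wierman [12] found the optimal ratio when the running costs are uniformly strongly convex, and He et al. [13] treat quadratic growth. Neither hypothesis holds here, because the running cost vanishes whenever the target hovers. Our lower bound shares with [12] the device of a quiet period followed by a sudden steep cost.

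Here we find the optimal ratio for static point camouflage, including its leading constant. Suppose the shadower must move from range $a$ to a known interception point at range $b$, where $0\le a<b$ and ranges are measured from the static point. With $t_f,h,\omega$ as above, set

$$
N=\frac{t_f}{h+1/\omega},\qquad \kappa=\frac{\sqrt{a^2+b^2}}{b-a},\qquad \Gamma=\kappa\sqrt{\frac{2N}{27}} .
$$

For fixed $a/b$ and large $N$, the optimal ratio is $\Gamma+O(\log N)$ (Theorem 3). Against a hovering target, every asymptotically optimal law must withdraw towards the static point, wait, and then strike. A law that instead flies the minimum-energy path against that target has ratio at least $(4/27-o(1))N$.

We also show that the closed-form path given in [4] for a constant-velocity target is not the minimizer. When it stays between the static point and the target, it can be improved by a factor of at most $\pi^2/8$, and this factor is sharp.

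## 2 Background

Place the static point at the origin of $\mathbb R^3$. Following [3], the shadower $\mathbf r_D$ is camouflaged from the target $\mathbf r_T$ when $\mathbf r_D=k(t)\mathbf r_T$. Write $\mathbf r_T=R\mathbf e$, with $R>0$ and $\mathbf e$ a unit vector, and put $\rho=kR$ and $q=\|\dot{\mathbf e}\|^2$. Apart from a factor $1/2$, the cost used in [4] is

$$
E=\int_0^{t_f}\|\dot{\mathbf r}_D\|^2dt=\int_0^{t_f}(\dot\rho^2+q\rho^2)\,dt. \tag{1}
$$

We call this the energy.

Fix $0\le a<b$, $h\ge0$ and $0<\omega<\infty$. A target path is *admissible* if $R(t_f)=b$ and $\mathbf e$ is Lipschitz with $q\le\omega^2$. A shadower path is an absolutely continuous $\rho$ with $\rho(0)=a$ and $\rho(t_f)=b$. Let $E^*$ be the least energy of a shadower path for a given target.

A *guidance law* assigns a shadower path to each admissible target. If two targets have the same interception point and agree on $[0,t+h]$, their assigned paths must agree on $[0,t]$. The law is *$\beta$-competitive* if $E\le\beta E^*$ for every admissible target. We reveal the interception point in order to isolate the effect of camouflage: without the constraint, the shadower could fly straight there with ratio 1.

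As in the variational calculation of [4], we do not impose $k\le1$ as a side constraint. However, the paths constructed in Sections 3.1 and 3.2 have $0\le\rho\le b$, and our lower bound alters only the target's bearing. Theorems 1–3 therefore also hold if we restrict to targets with $R\ge b$ and require $0\le k\le1$.

Ratios do not depend on the unit of time, so we take $h+1/\omega=1$. Then $t_f=N$, $h<1$ and $\omega\ge1$. We write $s=N-t$ for the time to go, and $H=N/2$. A target hovering at the interception point has $q=0$ and minimum energy $E_0=(b-a)^2/N$.

We need a few facts about the optimum. The functional (1) is strictly convex, and its minimizer satisfies $\ddot\rho=q\rho$, which is the orthogonality condition of [4]. Let $x_0,x_1$ be the solutions with boundary values $(1,0)$ and $(0,1)$. Both are non-negative, convex and monotone. Set

$$
A=-\dot x_0(0),\qquad B=\dot x_1(N),\qquad G=\dot x_1(0)=-\dot x_0(N),
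$$

where the last equality follows from constancy of the Wronskian. Convexity gives $A,B\ge 1/N\ge G\ge0$. Integration by parts gives $E^*=Aa^2-2Gab+Bb^2$. Since $2ab/N=(\kappa^2-1)E_0$, it follows that

$$
a^2\Big(A-\frac1N\Big)+b^2\Big(B-\frac1N\Big)\le E^*-E_0,\qquad a^2A+b^2B\le\kappa^2E^*. \tag{2}
$$

Also $x_0\ge(1-At)_+$ and $\int qx_0=\int\ddot x_0=A-G$, and similarly for $x_1$. Hence

$$
\int_0^N q\,(1-At)_+\,dt\le A,\qquad \int_0^N q\,(1-Bs)_+\,dt\le B. \tag{3}
$$

## 3 Procedure

A shadower that advances early may be forced into a costly retreat by a sudden manoeuvre. One that advances late must fly fast. The balance between these costs is described by the following profile, defined for $1\le c\le 2N/9$:

$$
f(u)=\begin{cases}1-\dfrac{4u}{27c},&0\le u\le 9c/4,\\[2mm] \sqrt{c/u},&u\ge 9c/4.\end{cases} \tag{4}
$$

The first piece is the tangent from $(0,1)$ to the curve $\sqrt{c/u}$, which it touches at height $2/3$. With $\lambda=-f'/f$, direct calculation gives

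$$
f^2\le\min\Big(1,\frac cu\Big),\quad
\lambda\le\min\Big(\frac2{9c},\frac1{2u}\Big),\quad
\int_0^\infty\! f'^2=\frac2{27c},\quad
\int_0^\infty\!\lambda^2\le\frac2{9c}. \tag{5}
$$

### 3.1 A lower bound for camouflage with a static point

Take a $\beta$-competitive law and any admissible target. Let $\rho$ be the response of the law, and put

$$
\Lambda=N\int_0^Nq\,dt,\qquad c=\beta+1,\qquad m=1+\tfrac12\ln\beta .
$$

Then $1\le m\le c$. Also $e^{2m}\ge2\beta+1$, so $\beta\coth m\le c$.

For $0<t<N-m$, construct a second target by changing the bearing only on the interval

$$
I=[t+h,\ t+h+m/\omega]\subset[t,t+m].
$$

On $I$ the new bearing turns at rate exactly $\omega$ and has the same end values as before. This is possible because those values are at most an angle $m$ apart, and any surplus can be used in going out and back.

The response to the second target also has the value $\rho(t)$ at time $t$. A path that enters $I$ with value $y$ spends at least $\omega y^2\tanh m$ there, the minimizer being a hyperbolic cosine. Reaching $y$ from $\rho(t)$ costs at least $(\rho(t)-y)^2/h$, with $y=\rho(t)$ if $h=0$. Minimizing over $y$, we find that the law spends at least

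$$
\frac{\rho(t)^2}{h+\omega^{-1}\coth m}\ge\rho(t)^2\tanh m .
$$

A shadower that knew the second trajectory could move $\rho$ linearly to zero on $[0,t]$, rest until $t+m$, and then move it linearly to $b$. Comparing the two energies gives

$$
\rho(t)^2\le c\left(\frac{a^2}{t}+\frac{b^2}{N-t-m}+\frac{b^2\Lambda}{N}\right),\qquad 0<t<N-m. \tag{6}
$$

This restricts the response to the *original* target, which never made the manoeuvre.

We now find the energy needed to obey (6). Assume for the moment that $c\le2N/9$. Suppose that $y(0)=p\ge0$ and that $y^2\le p^2f^2+\eta$ on $[9c/4,H]$, with $\eta\ge0$. On that interval

$$
2pf\,(y-pf)\le y^2-p^2f^2\le\eta,\qquad \frac{f'}f=-\frac1{2u},\qquad \frac{f''}{f}=\frac3{4u^2},
$$

while $f''=0$ before it. Integration by parts therefore gives

$$
2p\int_0^Hf'\,(y-pf)'\,du\ \ge\ -\frac\eta{2H}-\eta\int_{9c/4}^H\frac{3\,du}{4u^2}\ \ge\ -\frac\eta{3c}.
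$$

Since $\int_H^\infty f'^2=c/(2N^2)\le1/(9N)$, we obtain

$$
\int_0^Hy'^2\ \ge\ p^2\Big(\frac2{27c}-\frac1{9N}\Big)-\frac\eta{3c}+\int_0^H(y'-pf')^2. \tag{7}
$$

We apply (7) to each half of the engagement. For $9c/4\le u\le H$ we have $N-u-m\ge N/4$ and $c/(u-m)-c/u\le m/c$. By (6), we may thus take

$$
\begin{aligned}
y(u)&=\rho(u),&p&=a,&\eta&=cb^2(4+\Lambda)/N;\\
y(u)&=\rho(N-u),&p&=b,&\eta&=cb^2(2+\Lambda)/N+b^2m/c.
\end{aligned} \tag{8}
$$

Let $\Delta\ge0$ be the sum of the two resulting integrals $\int_0^H(y'-pf')^2$. Adding the two inequalities, and using $E\ge\int\dot\rho^2$, gives

$$
E\ge\frac{2(a^2+b^2)}{27c}-b^2\Big(\frac{3+\Lambda}N+\frac m{3c^2}\Big)+\Delta. \tag{9}
$$

If $c>2N/9$, the right-hand side without $\Delta$ is negative. We have therefore proved the following in all cases.

**Theorem 1.** *Against every admissible target, a $\beta$-competitive law spends*

$$
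E\ge\frac{2(a^2+b^2)}{27(\beta+1)}-b^2\left(\frac{3+\Lambda}N+\frac{2+\ln\beta}{6(\beta+1)^2}\right),\qquad \Lambda=N\int_0^Nq\,dt.
$$

The same bound holds for the expected energy of a randomized law. By Jensen's inequality, its mean path defines a deterministic law whose energy is no greater.

### 3.2 A guidance law that attains the bound

We use a law of the form

$$
\dot\rho=\phi-\gamma\rho. \tag{10}
$$

The command $\phi$ follows the profile (4). The gain $\gamma\ge0$ draws the shadower towards the static point when a manoeuvre is seen. It retreats just enough to be prepared for the worst continuation, in the spirit of the threat-based strategies of El-Yaniv et al. [14].

**The retreat gain.** Extend $q$ by zero beyond time $N$. For each $t\ge0$, solve

$$
\psi''=q\psi\ \text{ on }[t,t+h],\qquad \psi(t+h)=1/\omega,\qquad\psi'(t+h)=-1,
$$

and put $X(t)=\psi(t)$ and $Y(t)=-\psi'(t)$. The function $\psi$ is positive, decreasing and convex, so $Y\ge1$ and $1\le X\le1/\omega+hY\le Y$. Define

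$$
V=\frac YX,\qquad \sigma=\frac{\sqrt{1-q(t+h)/\omega^2}}{X},\qquad\gamma=V-\sigma .
$$

These quantities are bounded and use only the available preview. They satisfy $0\le\sigma\le1\le V$ and $V(N)=1$. With no preview, the gain is simply $\gamma=1-\sqrt{1-q}$.

To differentiate $V$, let $M=\left(\begin{smallmatrix}0&1\\q&0\end{smallmatrix}\right)$, and let $\Phi$ solve $\dot\Phi=M\Phi$ with determinant 1. The column vector $\mathbf v=(X,-Y)$ equals $\Phi(t)\Phi(t+h)^{-1}\mathbf v_0$, where $\mathbf v_0=(1/\omega,-1)$. Hence, almost everywhere,

$$
-X^2\dot V=\det(\mathbf v,\dot{\mathbf v})=\det(\mathbf v,M(t)\mathbf v)-\det(\mathbf v_0,M(t+h)\mathbf v_0)=qX^2-Y^2+\sigma^2X^2 .
$$

This is the Riccati equation

$$
\dot V=V^2-\sigma^2-q. \tag{11}
$$

Completing the square in the usual way, any solution of (10) satisfies

$$
\dot\rho^2+q\rho^2+\frac d{dt}(V\rho^2)=(\dot\rho+V\rho)^2-\sigma^2\rho^2=\phi^2+2\sigma\rho\phi .
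$$

Since $2\rho\phi=\frac d{dt}\rho^2+2\gamma\rho^2$, this can be written as

$$
\dot\rho^2+q\rho^2=\phi^2+2\gamma\rho^2-2(1-\sigma)\rho\phi-\frac d{dt}\big[(V-1)\rho^2\big]. \tag{12}
$$

We need three further estimates. First, $V^2-\sigma^2=\gamma(V+\sigma)\ge\max(\gamma,\gamma^2)$. Integrating (11), and using $V(N)\le V(t)$, gives

$$
\int_t^N\max(\gamma,\gamma^2)\le\int_t^Nq . \tag{13}
$$

Second, $Y=1+\int_t^{t+h}q\psi\le1+X\int_t^{t+h}q$. As $1-\sqrt{1-z}\le z$ on $[0,1]$, we have

$$
\gamma(t)\le\int_t^{t+h}q+\frac{q(t+h)}{\omega^2}. \tag{14}
$$

Third, take the function $\psi$ belonging to $t=0$. The constant Wronskian $\dot x_0\psi-x_0\psi'$ equals $Y(0)-AX(0)$ at time 0, and is at most 1 at time $h$. Thus

$$
V(0)-1\le A. \tag{15}
$$

**The withdrawal, $0\le t\le H$.** We describe this stage for $a=1$; in general the path is multiplied by $a$. Set

$$
\varepsilon=f(H)^2=\frac{2c}N,\qquad F=f-\frac\varepsilon f,\qquad g(t)=\exp\Big(-\int_0^t\gamma\Big),\qquad \rho(t)=F(t)\,g(t)/F(0).
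$$

To make this expression regular over the whole range of $c$, we use it only when $\varepsilon\le 4/9$, which is precisely our assumption $c\le2N/9$. Then $F(0)=1-\varepsilon\ge5/9$. The path runs from 1 to 0 and satisfies (10) with $\phi=F'g/(1-\varepsilon)\le0$.

We have $F'=f'(1+\varepsilon/f^2)$ and $\varepsilon\le f^2$, so $F'^2\le f'^2+3\varepsilon\lambda^2$. Also $(1-\varepsilon)^{-2}\le\min(1+6\varepsilon,4)$. By (5),

$$
\int_0^H\phi^2\le\frac{2(1+6\varepsilon)}{27c}+\frac{8\varepsilon}{3c}=\frac2{27c}+\frac{56}{9N}\le\frac2{27c}+7A. \tag{16}
$$

Let $w=(1-At)_+$. Then $w(t)\le w(t+h)+A$, and $\int2\gamma g^2\le1$. Since $w$ is non-increasing, (14) and (3) give

$$
\int_0^H2\gamma g^2w\le A+2\int_0^H\gamma(t)w(t+h)\,dt\le A+2(h+\omega^{-2})\int_0^Nqw\le3A. \tag{17}
$$

Write $\widehat F=F/(1-\varepsilon)$. By (5), $f^2=Atf^2+(1-At)f^2\le cA+w$. We claim that

$$
\widehat F^2\le c\Big(A-\frac1N\Big)+2w+\frac{\varepsilon}{2}\,\mathbf 1_{\{cA>1/8\}}\mathbf 1_{\{w<1/2\}}\mathbf 1_{\{f^2>3/4\}}. \tag{18}
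$$

To see this, put $z=f^2\in[\varepsilon,1]$. The function $\widehat F^2-z=(z-\varepsilon)^2/[z(1-\varepsilon)^2]-z$ is convex in $z$. It equals $-\varepsilon$ at $z=\varepsilon$ and $0$ at $z=1$. At $z=3/4$ it equals $-\varepsilon(6-7\varepsilon)/[12(1-\varepsilon)^2]$, which is at most $-\varepsilon/2$. Hence $\widehat F^2\le f^2$ always, and $\widehat F^2\le f^2-\varepsilon/2$ when $f^2\le3/4$. As $\varepsilon/2=c/N$, this proves (18) when $f^2\le3/4$ or $w\ge1/2$. In the remaining case $t<c$ and $At>1/2$, so all three indicators equal 1 and (18) follows from $\widehat F^2\le f^2$.

In that remaining case the last term of (18) can be absorbed. If $cA\ge 11/9$, then $c(A-1/N)\ge1\ge\widehat F^2$. If $cA<11/9$, we compare the two sides as functions of $t$. For $t\le 2c/3$ we have $w\ge5/27$, so $2w\ge\varepsilon/2$. For $2c/3<t<c$ we have $f^2\le(73/81)^2<5/6$, and the convexity above gives $\widehat F^2\le f^2-2\varepsilon(1-f^2)$. Therefore $\widehat F^2+\varepsilon/2\le 5/6+\varepsilon/6\le1\le cA+w$, the last step using $t<c$. In every case,

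$$
\widehat F^2\le c\Big(A-\frac1N\Big)+3w. \tag{19}
$$

Finally, $\widehat F|\widehat F'|\le4\lambda f^2\le A+w$ by (5), and $1-\sigma\le\gamma$. Integrating (12), and using (15), (16), (17) and (19), the energy of this stage satisfies

$$
E_1\le A+\int_0^H\phi^2+\int_0^H2\gamma g^2\big(\widehat F^2+\widehat F|\widehat F'|\big)\le\frac2{27c}+c\Big(A-\frac1N\Big)+21A. \tag{20}
$$

**The strike, $H\le t\le N$.** We describe this stage for $b=1$; in general the path is multiplied by $b$. Now $f$ and $\lambda$ are evaluated at $s=N-t$. Starting from $\rho(H)=0$, use (10) with

$$
\phi=\begin{cases}\lambda(2f-\rho),&s>2c,\\ (1-\rho)/s,&s\le2c.\end{cases} \tag{21}
$$

The lag $d=f-\rho$ satisfies $\dot d=-\lambda d+\gamma\rho$ in the first regime and $\dot d=-d/s+\gamma\rho$ in the second. Hence $0\le\rho\le f$, and (5) gives

$$
0\le\phi\le\frac1s,\qquad 2\rho\phi\le\min\Big(\frac c{s^2},\frac1{2s}\Big). \tag{22}
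$$

In the second regime $\dot\phi=\gamma\rho/s$. Thus $1-\rho=s\phi=O(s\ln(1/s))$ as $s\to0$, and interception occurs at time $N$. By (12), the energy of this stage satisfies

$$
E_2\le\int_H^N2\gamma\rho^2+\int_H^N\phi^2 .
$$

To bound the first integral, put $s_0=\min(H,1/B)$. The function $z=\rho^2$ solves $\dot z=2\rho\phi-2\gamma z$. Write $z=z_1+z_2$, where $z_1,z_2\ge0$ are the responses to the parts of the source $2\rho\phi$ with $s>s_0$ and $s\le s_0$. By (22),

$$
\int2\gamma z_1\le\int_{s_0}^H\frac c{s^2}\,ds\le c\Big(B-\frac1N\Big).
$$

The function $z_2$ vanishes for $s>s_0$. For $s\le s_0$,

$$
z_2\le\min\Big(1,\tfrac12\ln\frac1{Bs}\Big)\le2(1-Bs).
$$

The weight $(1-Bs)_+$ is non-decreasing in $t$, so (13) and (3) give $\int2\gamma z_2\le4\int q(1-Bs)_+\le4B$.

To bound the second integral, put $s_1=1/(2B)\le H$. By (22), the range $s\ge s_1$ contributes at most $2B$. On the range $s\le s_1$, (3) and (13) give $\int\gamma\le2B$ and $\int\gamma^2\le2B$.

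Let $s_2=\min(s_1,2c)$. On $0<s\le s_2$, regarding all functions as functions of the time to go, we have

$$
\phi=p+\zeta,\qquad p=\phi|_{s=s_2}\le\frac1{s_2},\qquad \zeta(s)=\int_s^{s_2}\frac{\gamma\rho}{u}\,du .
$$

Fubini's theorem gives $\int\zeta\le2B$. Hardy's inequality [15, Theorem 328] states that $\int_0^\infty(\int_s^\infty v(u)\,du/u)^2ds\le4\int_0^\infty v^2$, and gives $\int\zeta^2\le8B$. There are two cases.

If $s_1\le2c$, then $\int_0^{s_1}\phi^2\le(\sqrt{2B}+\sqrt{8B})^2=18B$.

If $s_1>2c$, then on $2c\le s\le s_1$ we have $\frac d{dt}(fd)=\gamma\rho f\le\gamma$, so

$$
fd\le f(s_1)^2+2B\le4cB .
$$

On this range $\phi^2=\lambda^2(f+d)^2\le f'^2+3\lambda^2fd$. By (5), its integral exceeds that of $f'^2$ by at most $8B/3$. At $s=2c$ we have $f\ge2/3$, so $d\le6cB$ and $0\le p-4/(27c)\le3B$. Since $p\le1/(2c)$,

$$
\int_0^{2c}\phi^2=2cp^2+2p\int\zeta+\int\zeta^2\le\int_0^{2c}f'^2+6B+2B+8B .
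$$

In both cases $\int_H^N\phi^2\le2/(27c)+21B$. Therefore

$$
E_2\le\frac2{27c}+c\Big(B-\frac1N\Big)+25B. \tag{23}
$$

The total energy is $a^2E_1+b^2E_2$, and $2(a^2+b^2)/27=\Gamma^2E_0$. Combining (20), (23) and (2) proves the following.

**Theorem 2.** *For $1\le c\le2N/9$, the law above intercepts every admissible target at time $N$, with*

$$
E\le\frac{\Gamma^2}{c}E_0+c\,(E^*-E_0)+25\kappa^2E^*.
$$

*The only information it needs about the interception point is its range $b$.*

### 3.3 The optimal ratio

If $N\ge14\kappa^2$, we may choose $c=\Gamma$ in Theorem 2. The resulting law is $(\Gamma+25\kappa^2)$-competitive.

Conversely, let a $\beta$-competitive law spend $\alpha E_0$ against the hovering target. Divide Theorem 1 by $E_0$, and use $b^2\le\kappa^2(b-a)^2$. This gives

$$
\beta\ge\alpha\ge\frac{\Gamma^2}{\beta+1}-3\kappa^2-\frac{9\Gamma^2(2+\ln\beta)}{4(\beta+1)^2}. \tag{24}
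$$

If $\Gamma/2\le\beta+1\le\Gamma$, it follows that $\beta\ge\Gamma-3\kappa^2-9(2+\ln\Gamma)$. For large $N$ this excludes $\beta=\Gamma/2$. It then excludes every smaller value too, since a competitive law remains competitive when $\beta$ is increased. We arrive at our main result.

**Theorem 3.** *Fix $a/b\in[0,1)$, and let $\beta^*$ be the infimum of the competitive ratios of all guidance laws. For all sufficiently large $N$, uniformly in $h$ and $\omega$,*

$$
\Gamma-9\ln\Gamma-18-3\kappa^2\ \le\ \beta^*\ \le\ \Gamma+25\kappa^2 .
$$

*In the original units,*

$$
\beta^*=\frac{\sqrt{a^2+b^2}}{b-a}\sqrt{\frac{2\,t_f}{27\,(h+1/\omega)}}+O(\log N).
$$

### 3.4 Camouflage at infinity

When the reference point is at infinity, the constraint is $\mathbf r_T-\mathbf r_D=k\mathbf e_0$ for a fixed vector $\mathbf e_0$. The shadower must copy the target's motion perpendicular to $\mathbf e_0$. As found in [4], the optimal motion parallel to $\mathbf e_0$ is uniform. It is therefore determined by the starting and interception points alone, and the ratio is exactly 1 with no preview. With a known interception point, the loss in Theorem 3 is thus specific to a static point at finite distance.

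## 4 Examples of camouflaged engagements

### 4.1 A known target moving at constant velocity

Suppose the target flies at constant velocity along a line that misses the static point. Equations (14)–(19) of [4] give a capture path with $\rho$ affine in time. This does not satisfy $\ddot\rho=q\rho$, since $q>0$. We now find how far it can be improved.

Let $\theta$ be the bearing angle, oriented so that the constant $L=R^2\dot\theta$ is positive. Since $\ddot{\mathbf r}_T=0$, any camouflaged path has

$$
E=\Big[k^2\,\mathbf r_T\cdot\dot{\mathbf r}_T\Big]_0^{t_f}+L\int\Big(\frac{dk}{d\theta}\Big)^2d\theta. \tag{25}
$$

The true optimum therefore has $k$ affine in $\theta$. This agrees with equation (30) of [4], obtained there for a guided target.

Now let $\rho$ be affine in time, and assume $0\le k\le1$. Then $\rho$ is the restriction of a linear function of position to the target's line, so $k=\rho/R$ is a sinusoid in $\theta$. It is non-negative and greatest at capture. After shifting $\theta$, we thus have $k=K\sin\theta$ on an interval $J\subset[0,\pi/2]$. By (25) and (1),

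$$
E-E^*=LK^2\min_v\int_J(\cos\theta-v)^2d\theta,\qquad E\ge LK^2\int_J\sin^2\theta\,d\theta .
$$

We claim that $E-E^*\le\nu E$, where $\nu=1-8/\pi^2$. If $|J|\le1.36$, this follows from Wirtinger's inequality $\min_v\int_J(y-v)^2\le(|J|/\pi)^2\int_Jy'^2$, because $(1.36/\pi)^2<\nu$.

Otherwise $J$ contains $[0.22,1.36]$. The function $(\cos\theta-2/\pi)^2-\nu\sin^2\theta$ has integral zero over $[0,\pi/2]$, so it suffices to show that it is positive outside $J$. On $[0,0.22]$ we have $\cos\theta-2/\pi>0.3>\sin\theta$. On $[1.36,\pi/2]$, the function $\cos\theta+\sqrt\nu\sin\theta$ is decreasing and starts below $0.635<2/\pi$. This proves the claim.

For sharpness, take $a=0$ and let the target fly at unit speed from $(-1/x,1,0)$ to $(x,1,0)$, with $x>0$. Then $J=[0,\pi/2]$ and $K=L=1$. The energies are $E=x+\pi/4$ and $E^*=x+2/\pi$. Letting $x\to0$ completes the proof of the following.

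**Theorem 4.** *Against a constant-velocity target whose line misses the static point, the closed-form capture path of [4] is not optimal. Whenever it satisfies $0\le k\le1$, its energy is at most $(\pi^2/8)E^*$, and the constant is sharp.*

### 4.2 A hovering target

Fix $a/b$, and consider any sequence of $\beta$-competitive laws with $\beta=(1+o(1))\Gamma$ as $N\to\infty$. Put $c=\beta+1$. Against the hovering target, $E\le\beta E_0$, so (9) forces $\Delta=o(b^2/c)$.

Fix $K\ge9/4$, and take either pair $(y,p)$ in (8). For $u\le Kc$, the Cauchy–Schwarz inequality gives $|y-pf|\le\sqrt{Kc\Delta}=o(b)$. For $Kc\le u\le H$, both $|y|$ and $pf$ are at most $b(K^{-1/2}+o(1))$, because $\eta=o(b^2)$. As $K$ is arbitrary,

$$
\rho(u)=af(u)+o(b),\qquad\rho(N-u)=bf(u)+o(b),
$$

uniformly for $0\le u\le H$.

Every asymptotically optimal law therefore performs the same ambush. It first moves *away* from the target, if $a>0$, and spends almost all of the engagement near the static point. In the limiting profile, the final third of the range $b$ is covered at constant speed. In the original units this takes a time $\kappa\sqrt{3t_f(h+1/\omega)/8}$.

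### 4.3 A single dart, with imperfect camouflage

The square-root growth does not depend on exact camouflage or on abrupt turns. Take $a=0$ and $N\ge16\pi^2$, and allow the shadower to stray a distance $\delta b$ from the constraint line, where $0\le\delta<1$. We still compare its energy with $E^*$ for perfect camouflage.

Consider two targets. The first hovers at $(b,0,0)$. The second does the same, except for one dart along a great circle, beginning at time $t_1+h$, where $t_1=N-\sqrt N$. At a time $u$ into the dart its angle is $\frac\pi4(1-\cos\omega u)$, for $0\le u\le2\pi/\omega$. Its velocity is continuous and its acceleration is at most $b\omega^2$.

The first coordinate $\xi$ of the shadower at time $t_1$ is the same for both targets. If $\xi\le(1+\delta)b/2$, the shadower spends at least $(1-\delta)^2b^2/(4\sqrt N)$ against the first target, for which $E^*=b^2/N$.

Otherwise, consider the second target. Within a time $\pi$ after $t_1$, its constraint line is perpendicular to the first axis, so the shadower's first coordinate must fall to $\delta b$ or less. This costs at least $(1-\delta)^2b^2/(4\pi)$. Waiting at the origin until the dart ends shows that $E^*\le b^2/(\sqrt N-2\pi)\le2b^2/\sqrt N$.

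Against at least one of these two targets, then,

$$
E/E^*\ge\frac{(1-\delta)^2}{8\pi}\sqrt N .
$$

## 5 Possible Applications

Throughout this section $a/b$ is fixed and $N\to\infty$.

### 5.1 Guidance by re-planning

A natural way to use the paths of [4] is to forecast the target, fly the optimal path, and revise it as observations arrive. Suppose that a target which has always hovered at the interception point is forecast to remain there. Against such a target, the law moves $\rho$ linearly from $a$ to $b$.

If this law is $\beta$-competitive with $\beta\le N$, then $m=O(\log N)$, and (6) at $t=2N/3$ gives

$$
\beta\ge(1-o(1))\frac{2(a+2b)^2}{27(a^2+2b^2)}N\ge\Big(\frac4{27}-o(1)\Big)N .
$$

The last bound is trivial if $\beta>N$. It holds however well the law reacts once a manoeuvre is seen. The law of Section 3.2 reduces the ratio from order at least $N$ to order $\sqrt N$.

### 5.2 Choosing the degree of caution

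A designer may accept a larger worst-case ratio $\beta$ in return for a smaller ratio $\alpha$ against a target that hovers as expected. This is a consistency–robustness trade-off in the sense of [16]. Suppose that $\beta\ge\Gamma+25\kappa^2$ and $\beta=o(N)$. Theorem 2 with $c=\beta-25\kappa^2$ gives a $\beta$-competitive law with $\alpha\le\Gamma^2/c+25\kappa^2$. Together with (24), this shows that the best attainable $\alpha$ satisfies

$$
\alpha\beta=(1+o(1))\,\frac{2\kappa^2N}{27}.
$$

Thus the single parameter $c$ traces the optimal trade-off throughout this range.

## 6 Conclusion

This study determines, to leading order, how closely a shadower with limited preview can approach the minimum energy of static point camouflage when the place and time of interception are given. The unavoidable ratio grows as the square root of the duration of the engagement. It stays bounded only if $h+1/\omega$ is at least a fixed fraction of that duration. An explicit law attains the leading constant, and against a hovering target every law that does so must lie in wait near the static point.

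These results concern integrated kinetic energy, with no charge for acceleration. The constants in the error terms have not been optimized, and the bounds in Theorem 3 differ by $O(\log N)$.
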